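\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\mX}{\mathcal{X}}
\newcommand{\mY}{\mathcal{Y}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\omY}{\overline{\mathcal{Y}}}
\newcommand{\bfC}{\mathbf{C}}
\newcommand{\bfE}{\mathbf{E}}
\newcommand{\bfI}{\mathbf{I}}
\newcommand{\bfN}{\mathbf{N}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\ve}{\varepsilon}
\newcommand{\tosq}{\rightsquigarrow}

\title{Channels with Ergodic Finite-State Markov Synchronization Errors: A Short Proof of Information Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider finite-input insertion/deletion/substitution channels driven by an irreducible aperiodic finite-state Markov chain that is independent of the input. Morozov and Duman proved that the normalized maximum mutual information of such a channel converges if the output produced by each symbol has finite mean length. If this length is bounded, they also proved that the channel is information stable and that the limit is its coding capacity. We give a short elementary proof of both results, assuming only a finite mean length. A likelihood-ratio inequality compares the information density with a sum of scores of fixed-length blocks, and a weak law of large numbers is applied to this sum. The proof uses no subadditivity lemma, no approximation by a product channel, and no estimate of the growth of the information variance. It also gives two-sided finite-block bounds on the capacity.
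\end{abstract}

\section{Introduction}
\label{s:intr}

In DNA storage, and in communication with imperfect timing, one input symbol may produce any number of output symbols. The receiver sees only the concatenation of these outputs. Such systems are modeled by insertion/deletion/substitution (IDS) channels. Even the equality of coding capacity and limiting mutual information needs a proof for these channels, because the received string cannot be split into the outputs of individual channel uses.

For memoryless synchronization errors, this equality is due to Dobrushin \cite{dobrushin}. Later coding theorems allow several kinds of memory. Mao, Diggavi and Kannan \cite{mao} treat intersymbol interference, and Con and Ribeiro \cite{con} treat more general input-correlated errors. Li and Tan \cite{li} study a deletion channel followed by a finite-state channel, combining Dobrushin's method with an asymptotic equipartition theorem. Noisy duplication channels with Markov inputs are handled with the Shannon--McMillan--Breiman theorem in \cite{mcbain24} and, for geometric duplications, with Kingman's theorem in \cite{mcbain26}.

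The closest work is that of Morozov and Duman \cite{md-isit,md} on \emph{Markov-IDS channels}. Here the input alphabet is finite, and an irreducible aperiodic finite-state Markov chain, independent of the input, selects the IDS channel applied to each symbol. Their capacity theorem has two parts \cite[Theorems~1 and~2]{md}. First, if the output lengths have finite means, the normalized maximum mutual information has a limit that does not depend on the initial state distribution. This is proved with output entropy estimates and the de Bruijn--Erd\H{o}s subadditivity lemma. Second, if the output lengths are bounded, the channel is information stable and the limit is its coding capacity. This is proved by inserting guard intervals between growing blocks, counting preimages, comparing with a product channel, and perturbing the optimal input to control the information variance. We know of no proof of this theorem other than theirs.

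In this paper, both parts follow from one argument, which needs only finite mean lengths. In particular, the bounded-length assumption can be removed, a possibility raised in \cite{md}. We send independent blocks of a fixed length. We then consider a receiver that guesses the output length of each block, cuts the received string accordingly, and guesses each input block from its own piece, ignoring the channel memory. The logarithm of its success probability is a sum over blocks, so it obeys a law of large numbers. This sum bounds the information density from below. An upper bound on the \emph{mean} of the information density then forces both convergence and concentration. Apart from basic properties of mutual information and of finite Markov chains, we use only Fano's inequality and Feinstein's lemma.

The ingredients have precedents. Independent input blocks and the logarithmic cost of block boundaries go back to \cite{dobrushin}; see also \cite{li,fertonani}. Replacing the true posterior by a simpler one is the idea of mismatched decoding \cite{merhav} and of auxiliary-channel bounds \cite{arnold}. Proposition~\ref{p:guess} is a variant of the likelihood-ratio bound used by Algoet and Cover \cite{algoet}. Working with the lower tail of the information density is the viewpoint of Verd\'u and Han \cite{verdu}. Our treatment of the initial state, and the use of a supremum of penalized block rates, follow Gallager's analysis of finite-state channels \cite[Section~4.6]{gallager}; an initial segment is also discarded in \cite{md}. Our contribution is to combine these ideas so that the blocks never have to be made independent at the output.

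Section~\ref{s:prelim} fixes the definitions, and Section~\ref{s:aux} proves the likelihood-ratio inequality for an arbitrary channel. Section~\ref{s:mark} describes the model and states the theorems, which are proved in Section~\ref{s:proofs}. Section~\ref{s:capa} derives capacity bounds, and Section~\ref{s:conc} concludes. The Appendix recalls the proof of Feinstein's lemma.

\section{Preliminaries}
\label{s:prelim}

\subsection{Notation}

We mostly keep the notation of \cite{md}. Logarithms have base $2$, and $t^+=\max\{t,0\}$. The set of finite strings over $\mY$, including the empty string, is $\omY$, and $\bfN(y)$ is the length of $y\in\omY$. We use the chain rule, the data processing inequality and Fano's inequality in their textbook forms \cite{cover}.

\subsection{Channels and Channel Sequences}

We write $W:\mX\tosq\mY$ for a channel with transition probabilities $W(y|x)$. \emph{All input alphabets are finite and all output alphabets are countable.} An input distribution $p$ induces the joint distribution $[pW](x,y)=p(x)W(y|x)$ and the output distribution $[pW](y)$. A channel sequence $V$ consists of channels $V_n$ with input alphabets $\mX^n$, $n\geq1$.

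\subsection{Mutual Information Capacity (i-capacity)}

On the support of $[pW]$, the information density is
\begin{align}
\bi(W,p,x,y)=\log\frac{W(y|x)}{[pW](y)}=\log\frac{P(x|y)}{p(x)},
\label{eq:dens}
\end{align}
where $P(x|y)$ is the posterior probability of $x$. It is integrable, because $-\log P(x|y)$ and $-\log p(x)$ are nonnegative with means at most $\log|\mX|$. Its mean is the mutual information $\bfI(W,p)$. We put $\bfI(W)=\max_p\bfI(W,p)$ and call a maximizer \emph{optimal}.\footnote{The maximum is attained. Indeed, $H(X|Y)$ is a countable sum of nonnegative continuous functions of $p$, so $H(X)-H(X|Y)$ is upper semicontinuous on the simplex.} The \emph{i-capacity} of a channel sequence is $\bfI(V)=\lim_n\bfI(V_n)/n$, when this limit exists.

\subsection{Coding Capacity (c-capacity)}

A $(W,M,\ve)$-coding scheme consists of distinct inputs $x_1,\dots,x_M$ and disjoint output sets $\mR_1,\dots,\mR_M$ with $W(\mR_i|x_i)\geq1-\ve$ for every $i$. A rate $R\geq0$ is achievable over $V$ if, for every $\ve>0$, a $(V_n,\lceil2^{nR}\rceil,\ve)$-coding scheme exists for all large $n$. The \emph{c-capacity} $\bfC(V)$ is the supremum of the achievable rates.

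By Fano's inequality, every $(W,M,\ve)$-coding scheme satisfies
\begin{align}
(1-\ve)\log M\leq\bfI(W)+1.
\label{eq:fano}
\end{align}
Codes are supplied by the following classical result.

\begin{proposition}[Feinstein's lemma \cite{feinstein}]
\label{p:fein}
Let $p$ be an input distribution for $W$, let $M\geq1$ be an integer, and let $\gamma>0$. If
\begin{align*}
\ve=\Pr_{[pW]}\big[\bi(W,p,x,y)\leq\log M+\gamma\big]+2^{-\gamma}
\end{align*}
is less than $1$, then a $(W,M,\ve)$-coding scheme exists.
\end{proposition}

\subsection{Information Stability}

We call $V$ \emph{information stable} if $\bfI(V)$ exists and there are input distributions $p_n^*$ such that, for every $\delta>0$,
\begin{align}
\lim_{n\to\infty}\ \Pr_{[p_n^*V_n]}\left[\left|\frac{\bi(V_n,p_n^*,x,y)}{n}-\bfI(V)\right|>\delta\right]=0.
\label{eq:is}
\end{align}
This is the form of (strict) information stability established in \cite{md}. If $\bfI(V)>0$, it is equivalent to $\bi(V_n,p_n^*,x,y)/\bfI(V_n)\to1$ in probability. If $\bfI(V)=0$, this ratio may be undefined, as for a channel that deletes everything, and stability is understood as \eqref{eq:is}.

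\section{Auxiliary Posteriors and the Information Density}
\label{s:aux}

In this section the channel is arbitrary. Suppose that a receiver sees $Y$ and guesses both the input $X$ and some hidden variable $L$, using an auxiliary posterior $Q$. The next proposition says that substituting $Q$ for the true posterior in \eqref{eq:dens} overestimates the information density by at most one bit on average.

\begin{proposition}[Likelihood-ratio inequality]
\label{p:guess}
Let $(X,Y)$ have distribution $[pW]$, and let $L$ be any discrete random variable on the same probability space. Let $Q(x,\ell|y)\geq0$ satisfy $\sum_{x,\ell}Q(x,\ell|y)\leq1$ for every $y$. Then
\begin{align}
\bfE\left[\left(\log\frac{Q(X,L|Y)}{p(X)}-\bi(W,p,X,Y)\right)^{+}\right]\leq1.
\label{eq:guess}
\end{align}
\end{proposition}

\begin{proof}
Write $P$ for the true probabilities. By \eqref{eq:dens} and the inequality $t^+\leq2^t$, the left side is at most
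\begin{align*}
\bfE\left[\frac{Q(X,L|Y)}{P(X|Y)}\right]
=\sum_{x,y,\ell:\,P(x,y,\ell)>0}P(y)\,P(\ell|x,y)\,Q(x,\ell|y).
\end{align*}
Since $P(\ell|x,y)\leq1$, this is at most $\sum_yP(y)=1$.
\end{proof}

\section{Markov-IDS Channels and the Main Theorems}
\label{s:mark}

\subsection{The Markov-IDS Channel Sequence}

Let $G$ be the transition matrix of a Markov chain on $\{1,\dots,s\}$. Each state $\sigma$ has a state channel $W[\sigma]:\mX\tosq\omY$. We assume that the output lengths have finite means, so that for some constant $A$,
\begin{align}
\sum_{y\in\omY}W[\sigma](y|x)\,\bfN(y)\leq A\qquad\text{for all $\sigma$ and $x$}.
\label{eq:mean}
\end{align}
The states $\sigma_1,\sigma_2,\dots$ follow the chain, independently of the input, and $\sigma_1$ has distribution $\rho$. Given the states and the input $x_1,\dots,x_n$, independent strings are drawn from $W[\sigma_i](\cdot|x_i)$, $i=1,\dots,n$. The \emph{Markov-IDS channel} $V_n[\rho]:\mX^n\tosq\omY$ outputs their concatenation. If $W_n[\sigma]$ denotes this channel with $\sigma_1=\sigma$, then
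\begin{align}
V_n[\rho]=\sum_\sigma\rho_\sigma W_n[\sigma].
\label{eq:mix}
\end{align}

When the input is divided into blocks of length $k$, we write $X_j\in\mX^k$ for the $j$-th block, $Y_j\in\omY$ for the part of the output that it produces, and $T_j=\sigma_{(j-1)k+1}$ for its first state. Given $(X_j,T_j)$, the string $Y_j$ has distribution $W_k[T_j](\cdot|X_j)$ and is independent of the other input blocks and of all earlier states and outputs.

\subsection{Convergence of State Distributions and Block Averages}

From now on, $G$ is irreducible and aperiodic. Its stationary distribution $\pi$ then satisfies \cite[Section~8]{billingsley}
\begin{align}
\lim_{t\to\infty}(G^t)_{\sigma,\tau}=\pi_\tau>0\qquad\text{for all $\sigma$ and $\tau$}.
\label{eq:conv}
\end{align}
The usual covariance computation gives a weak law of large numbers.

\begin{proposition}[Block averages]
\label{p:lln}
Fix $k$ and $\rho$, and let the input blocks be independent with common distribution $p$. Suppose that $f(x,y)$ has mean $a$ and a finite second moment under $[pV_k[\pi]]$. Then $\frac1g\sum_{j=1}^gf(X_j,Y_j)\to a$ in mean square as $g\to\infty$.
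\end{proposition}

\begin{proof}
Put $\eta_j=f(X_j,Y_j)-a$. Given $T_j=\tau$, the pair $(X_j,Y_j)$ has distribution $[pW_k[\tau]]$, which is at most $[pV_k[\pi]]/\pi_\tau$ by \eqref{eq:mix}. Hence $\eta_j$ is defined almost surely, and $\bfE[\eta_j^2]\leq B^2$ for a constant $B$ independent of $j$.

Let $m$ be the column vector with entries $m_\tau=\bfE_{[pW_k[\tau]]}[f]-a$. Since $\sum_\tau\pi_\tau m_\tau=0$, \eqref{eq:conv} gives $\ve_t:=\max_\sigma|(G^{kt}m)_\sigma|\to0$. For $i<j$, the Markov property gives
\begin{align*}
\bfE[\eta_j\mid X_i,Y_i,T_{i+1}]=\big(G^{k(j-i-1)}m\big)_{T_{i+1}},
\end{align*}
so $|\bfE[\eta_i\eta_j]|\leq B\ve_{j-i-1}$. Therefore
\begin{align*}
\bfE\Bigg[\bigg(\frac1g\sum_{j=1}^g\eta_j\bigg)^2\Bigg]\leq\frac{B^2}{g}+\frac{2B}{g}\sum_{t=0}^{g-1}\ve_t,
\end{align*}
which tends to zero.
\end{proof}

\subsection{Main Theorems}

Define
\begin{align}
J_k=\frac{\bfI(V_k[\pi])-2\log(Ak+2)}{k},\qquad J=\sup_{k\geq1}J_k.
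\label{eq:J}
\end{align}
Since $0\leq\bfI(V_k[\pi])\leq k\log|\mX|$, we have $0\leq J\leq\log|\mX|$.

\begin{theorem}[Existence of the i-capacity]
\label{t:icap}
Consider a Markov-IDS channel sequence with finite $\mX$, countable $\mY$, an irreducible aperiodic finite-state chain, and finite mean output lengths \eqref{eq:mean}. For every initial distribution $\rho$, the i-capacity exists and
\begin{align*}
\bfI(V[\rho])=\bfI(V[\pi])=J.
\end{align*}
\end{theorem}

\begin{theorem}[Information stability and the coding theorem]
\label{t:stab}
Under the assumptions of Theorem~\ref{t:icap}, for every $\rho$ the sequence $V[\rho]$ is information stable in the sense of \eqref{eq:is}, and
\begin{align*}
\bfC(V[\rho])=\bfI(V[\rho])=J.
\end{align*}
\end{theorem}

These are Theorems~1 and~2 of \cite{md}, with the limit identified as \eqref{eq:J} and without the bounded-length assumption in the second theorem.

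\section{Proofs of the Main Theorems}
\label{s:proofs}

Fix $\rho$ and write $V_n=V_n[\rho]$.

\subsection{Proof of Theorem~\ref{t:icap}}

\textbf{Step 1. Upper bound on the mean.}
We show that
\begin{align}
\limsup_{n\to\infty}\bfI(V_n)/n\leq J.
\label{eq:upper}
\end{align}
The initial state is independent of the input, and revealing it adds at most $\log s$ bits of mutual information. Thus, for every distribution $p$ on $\mX^k$,
\begin{align}
\sum_\tau\pi_\tau\bfI(W_k[\tau],p)\leq\bfI(V_k[\pi])+\log s\leq kJ+2\log(Ak+2)+\log s.
\label{eq:reveal}
\end{align}

Fix $l$ and let $n=l+k$. Split an arbitrary random input $X$ into its first $l$ symbols $X'$ and its last $k$ symbols $X''$, and let $p$ be the distribution of $X''$. Let $Y'$ and $Y''$ be the corresponding parts of the output $Y$. The state $T=\sigma_{l+1}$ is independent of $X$ and has distribution $\rho G^l$. Given $T$, the channel from $(X',X'')$ to $(Y',Y'')$ is a product of two channels, by the Markov property. Hence
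\begin{align*}
I(X;Y)&\leq I(X;Y',Y''\mid T)\leq I(X';Y'\mid T)+I(X'';Y''\mid T)\\
&\leq l\log|\mX|+\sum_\tau(\rho G^l)_\tau\,\bfI(W_k[\tau],p).
\end{align*}
The last sum is at most $\lambda_l=\max_\tau(\rho G^l)_\tau/\pi_\tau$ times the left side of \eqref{eq:reveal}. Maximizing over the input and letting $k\to\infty$, we get $\limsup_n\bfI(V_n)/n\leq\lambda_lJ$. By \eqref{eq:conv}, $\lambda_l\to1$ as $l\to\infty$, which proves \eqref{eq:upper}.

\textbf{Step 2. The score of one block.}
Now fix $k$, and let $p$ be optimal for $V_k[\pi]$. Let $q(x|y)$ be the posterior under $[pV_k[\pi]]$, with $q(\cdot|y)=p$ for outputs of probability zero. The numbers $\mu(\ell)=1/((\ell+1)(\ell+2))$, $\ell\geq0$, sum to one. On the support of $[pV_k[\pi]]$, define the score
\begin{align*}
f(x,y)=\log\frac{\mu(\bfN(y))\,q(x|y)}{p(x)}=\bi(V_k[\pi],p,x,y)+\log\mu(\bfN(y)).
\end{align*}
Under $[pV_k[\pi]]$ we have $\bfE[\bfN(y)]\leq Ak$. By Jensen's inequality, the mean $a$ of $f$ satisfies
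\begin{align}
a\geq\bfI(V_k[\pi])-2\,\bfE[\log(\bfN(y)+2)]\geq kJ_k.
\label{eq:a}
\end{align}
The second moment of $f$ is finite, as we check term by term. First, $\log p(x)$ takes finitely many values. Second, $\sum_xq(x|y)\log^2q(x|y)$ is bounded in $y$, since $t\log^2t$ is bounded on $(0,1]$. Third, $\log^2\mu(\ell)$ is at most a constant times $\ell+1$. So Proposition~\ref{p:lln} applies to $f$.

\textbf{Step 3. Lower bound on the information density.}
Let $g=\lfloor n/k\rfloor$. Let the input $X$ consist of $g$ independent blocks with distribution $p$, followed by a fixed padding string of length $n-gk$. Denote its distribution by $p_n$. Let $Y$ be the output of $V_n$, and put
\begin{align*}
L=(\bfN(Y_1),\dots,\bfN(Y_g)),\qquad F_g=\sum_{j=1}^gf(X_j,Y_j).
\end{align*}
Given a string $y$ and lengths $\ell=(\ell_1,\dots,\ell_g)$, cut consecutive pieces $y_1,\dots,y_g$ of these lengths from the beginning of $y$. For an input $x$ consisting of blocks $x_1,\dots,x_g$ and the padding, set
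\begin{align*}
Q(x,\ell|y)=\prod_{j=1}^g\mu(\ell_j)\,q(x_j|y_j).
\end{align*}
Set $Q=0$ for all other $x$, and whenever $y$ is too short. Summing first over $x$ and then over $\ell$ shows that $\sum_{x,\ell}Q(x,\ell|y)\leq1$.

Cutting $Y$ according to $L$ recovers $Y_1,\dots,Y_g$, so $\log(Q(X,L|Y)/p_n(X))=F_g$. Write $\bi_n=\bi(V_n,p_n,X,Y)$. Then Proposition~\ref{p:guess} gives $\bfE[(F_g-\bi_n)^+]\leq1$. Moreover, by \eqref{eq:a},
\begin{align*}
\left(J-\frac{\bi_n}{n}\right)^+\leq(J-J_k)+\left|\frac ak-\frac{F_g}{n}\right|+\frac{(F_g-\bi_n)^+}{n}.
\end{align*}
Since $g/n\to1/k$, the mean of the middle term tends to zero by Proposition~\ref{p:lln}. Consequently, the numbers
\begin{align*}
d_n=\inf_{p'}\ \bfE_{[p'V_n]}\left[\left(J-\frac{\bi(V_n,p',x,y)}{n}\right)^+\right],
\end{align*}
where $p'$ ranges over all distributions on $\mX^n$, satisfy $\limsup_nd_n\leq J-J_k$. They do not depend on $k$, and $J=\sup_kJ_k$. Hence $d_n\to0$.

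Choose $p_n^*$ attaining this infimum to within $1/n$, and let $Z_n=\bi(V_n,p_n^*,x,y)/n$ with $(x,y)$ drawn from $[p_n^*V_n]$. Then
\begin{align}
\bfE[(J-Z_n)^+]\to0.
\label{eq:lower}
\end{align}
Since $J-\bfE[(J-Z_n)^+]\leq\bfE[Z_n]\leq\bfI(V_n)/n$, it follows from \eqref{eq:upper} and \eqref{eq:lower} that
\begin{align}
\lim_{n\to\infty}\bfE[Z_n]=\lim_{n\to\infty}\bfI(V_n)/n=J.
\label{eq:lim}
\end{align}
As $J$ does not depend on $\rho$, Theorem~\ref{t:icap} is proved.\hfill$\square$

\subsection{Proof of Theorem~\ref{t:stab}}

By \eqref{eq:lower} and \eqref{eq:lim},
\begin{align*}
\bfE|Z_n-J|=\bfE[Z_n]-J+2\,\bfE[(J-Z_n)^+]\to0.
\end{align*}
Markov's inequality gives \eqref{eq:is}, so $V[\rho]$ is information stable.

Rate $0$ is always achievable. For $0<R<J$, apply Proposition~\ref{p:fein} to $V_n$ and $p_n^*$, with $M=\lceil2^{nR}\rceil$ and $\gamma=\sqrt n$. Since $(\log M+\gamma)/n\to R<J$, the error probability tends to zero by \eqref{eq:is}. Thus $\bfC(V[\rho])\geq J$.

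Conversely, if $R$ is achievable, then \eqref{eq:fano} and \eqref{eq:lim} give $(1-\ve)R\leq J$ for every $\ve\in(0,1)$. Thus $\bfC(V[\rho])\leq J$.\hfill$\square$

\section{Capacity Bounds for Markov-IDS Channels}
\label{s:capa}

Formula \eqref{eq:J} gives a lower bound on the capacity for every block length. We add an upper bound that differs from it by $O((\log k)/k)$. The pair is an analogue of the bounds of Fertonani and Duman \cite{fertonani} for the memoryless deletion channel.

\begin{corollary}
Under the assumptions of Theorem~\ref{t:icap}, for every $\rho$ and every $k\geq1$,
\begin{align*}
\frac{\bfI(V_k[\pi])-2\log(Ak+2)}{k}\leq\bfC(V[\rho])\leq\frac{\bfI(V_k[\pi])+\log s}{k}.
\end{align*}
\end{corollary}

\begin{proof}
The lower bound is $J_k\leq J$. For the upper bound, divide an arbitrary input $X$ of $V_{gk}[\pi]$ into $g$ blocks. Each $T_j$ has distribution $\pi$ and is independent of $X$, so the channel from $X_j$ to $Y_j$ is $V_k[\pi]$. Therefore
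\begin{align*}
I(X;Y_j\mid Y_1,\dots,Y_{j-1})&\leq I(X,T_j,Y_1,\dots,Y_{j-1};Y_j)\\
&=I(X_j,T_j;Y_j)\leq\bfI(V_k[\pi])+\log s.
\end{align*}
The chain rule and data processing give $\bfI(V_{gk}[\pi])\leq g\,(\bfI(V_k[\pi])+\log s)$. Divide by $gk$, let $g\to\infty$, and apply Theorems~\ref{t:icap} and~\ref{t:stab}.
\end{proof}

\section{Summary and Conclusions}
\label{s:conc}

We gave a short proof of the Morozov--Duman capacity theorem for finite-input IDS channels driven by an input-independent, irreducible, aperiodic finite-state Markov chain. Finite mean output lengths suffice for the whole theorem. The loss of synchronization is paid for by guessing one length per block, at an average cost of at most $2\log(Ak+2)$ bits for a block of $k$ symbols. The channel memory enters only through the convergence of the state distribution and a weak law of large numbers.

\appendix[Proof of Feinstein's Lemma]

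For completeness, we recall the standard greedy proof of Proposition~\ref{p:fein}. Let
\begin{align*}
\mB_x=\{y:W(y|x)>M2^\gamma[pW](y)\}.
\end{align*}
Each $\mB_x$ has probability at most $2^{-\gamma}/M$ under the output distribution. Choose inputs $x_1,x_2,\dots$ for as long as possible, subject to $W(\mR_i|x_i)\geq1-\ve$, where $\mR_i=\mB_{x_i}\setminus(\mR_1\cup\dots\cup\mR_{i-1})$. No input is chosen twice, since its second region would be empty. So the process stops after some number $M'\geq0$ of steps.

Let $\mR$ be the union of the chosen regions. Every $x$ now satisfies $W(\mB_x\setminus\mR|x)<1-\ve$. Averaging over $p$ gives
\begin{align*}
1-\ve+2^{-\gamma}=\Pr_{[pW]}[y\in\mB_x]\leq1-\ve+\Pr_{[pW]}[y\in\mR]\leq1-\ve+\frac{M'}{M}\,2^{-\gamma}.
\end{align*}
Hence $M'\geq M$, and the first $M$ choices form the required coding scheme.\hfill$\square$

\end{document}
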